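\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ac}{\alpha^{\mathrm{c}}}
\newcommand{\one}{\mathbf{1}}

\title{The Approximation Threshold of\\ Submodular Mutual Information Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular mutual information measures the relevance of a summary to a query. Iyer, Khargonkar, Bilmes and Asnani showed that it is submodular in the summary, and hence can be maximized within $1-1/e$, when the underlying function has non-negative third-order derivatives. We remove this hypothesis and determine the best possible guarantee. For explicitly given mixtures of functions from an \emph{arbitrary} family of polymatroids, the optimal polynomial-time ratio equals a Poisson correlation gap of the family. We give an algorithm and matching NP-hardness, with or without conditioning, and for every constant enlargement of the budget. For conditional mutual information, the third-order condition turns out to be necessary for any efficient algorithm to reach $1-1/e$. For a finite family, a constant ratio is possible exactly when the composition axiom of conditional independence holds, and our ratio strictly exceeds the known bound $1-e^{-\gamma}$ whenever the submodularity ratio $\gamma$ lies in $(0,1)$. Without conditioning, the threshold is $1-1/e$ on a strictly larger class, which includes families with $\gamma=0$.
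\end{abstract}

\section{Introduction}

Monotone submodular functions obey the basic inequalities of entropy, so they can serve as measures of information on sets of data points. This view gives combinatorial versions of mutual information and conditional mutual information. Maximizing them selects a summary that is relevant to a query, while discounting what a second, private set already explains. The resulting objectives are monotone but usually not submodular.

Let $\Omega$ be a ground set of $n$ elements, and write $f(A|B)=f(A\cup B)-f(B)$ for a set function $f$. We call $f$ a \textbf{polymatroid} if it is monotone and submodular with $f(\emptyset)=0$. For distinct $i,j,l\notin S$, the \textbf{third-order derivative} is
\[
f^{(3)}(i,j,l;S)=f(l|S\cup\{i,j\})-f(l|S\cup i)-f(l|S\cup j)+f(l|S).
\]
If it is always non-negative, $f$ is \textbf{second-order supermodular} \cite{KMZ}. The \textbf{conditional mutual information} is
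\[
I_f(A;Q|P)=f(Q|P)-f(Q|P\cup A),
\]
and $I_f(A;Q)$ is the case $P=\emptyset$. Given polymatroids $f,g$, sets $Q,P\subseteq\Omega$ and an integer $1\le k\le n$, the problem \textbf{CSMIMax} is
\begin{equation}\label{eq:problem}
\OPT=\max_{A\subseteq\Omega,\ |A|\le k}\ I_f(A;Q|P)+g(A).
\end{equation}
The problem \textbf{SMIMax} is the case $P=\emptyset$. Any trade-off coefficient is absorbed in $g$.

Iyer, Khargonkar, Bilmes and Asnani \cite{IKBA} introduced these problems. Their main theorem says that the functions $I_f(\cdot\,;Q|P)$ are all submodular if and only if $f$ is second-order supermodular. In that case the greedy algorithm has ratio $1-1/e$ for \eqref{eq:problem}. They also show that SMIMax is inapproximable when $f$ is an arbitrary polymatroid given by a value oracle. This leaves open what can be achieved between the two extremes, and whether efficient algorithms need the third-order condition at all.

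We answer both questions. To every family $\Phi$ of polymatroids we attach numbers $\alpha(\Phi)$ and $\ac(\Phi)$. Our main result, Theorem~\ref{thm:main}, states that they are the exact approximation thresholds of SMIMax and CSMIMax when $f$ is a mixture of members of $\Phi$. No sign condition on $\Phi$ is assumed. The same algorithm keeps the factor $1-1/e$, up to $\epsilon$, on $g$ and on any additional second-order supermodular summand of $f$ given by an oracle. We then show that $\ac(\Phi)=1-1/e$ exactly when the members of $\Phi$ are second-order supermodular. So the condition of \cite{IKBA} characterizes what \emph{any} efficient algorithm can achieve for CSMIMax. For SMIMax it is not necessary.

The equivalence between the third-order condition and submodularity of mutual information was found independently by Gupta and Levin \cite{GL}. Without this condition, the general guarantee available is the bound $1-e^{-\gamma}$ of Das and Kempe \cite{DK}, where $\gamma$ is the submodularity ratio. It is optimal for general weakly submodular functions in the oracle model \cite{HFWK}, and the recent algorithm of Fu et al.\ \cite{FQTWZ} has the same guarantee under a cardinality constraint. Exact NP-hardness thresholds are known for coverage \cite{Feige} and for concave coverage \cite{DMMS,BFF}. The closest result to ours is that of Barman, Fawzi and Ferm\'e \cite{BFF}, whose threshold is a Poisson ratio of a concave function of one variable. Correlation gaps \cite{ADSY} also govern algorithms for sums of matroid rank functions \cite{CCPV,HKLV}. The objectives in these coverage and matroid problems are submodular, while ours need not be.

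Our algorithm combines known tools: the concave closure \cite{CCPV}, Poisson rounding \cite{DRY}, and continuous greedy with a distorted objective \cite{Feldman,MFK}. The main obstacle is in the hardness proof. We use a gadget in the style of Feige's partition systems \cite{Feige,BFF}. Its usual analysis relies on concavity to show that spreading the budget unevenly does not help, and that concavity fails here. We therefore start from a Label Cover instance that mixes well enough to even out any budget. It is obtained by erasing questions, in the spirit of Feige and Kilian \cite{FK}. Mixing outer verifiers were used for other problems by Holmerin and Khot \cite{HK}.

Section~\ref{sec:def} defines mixtures and their Poisson ratios. Section~\ref{sec:prop} relates these ratios to the third-order condition, and Section~\ref{sec:ex} evaluates them on examples. Section~\ref{sec:opt} states the threshold theorem and its consequences. Appendices~\ref{app:prop}, \ref{app:ex} and \ref{app:opt} contain the proofs for Sections~\ref{sec:prop}, \ref{sec:ex} and \ref{sec:opt}.

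\section{Mixtures and Their Information Quantities}\label{sec:def}

Throughout, $\Phi$ is a finite or infinite family of polymatroids, not all identically zero. Each member is defined on its own finite set $[r]$, whose elements we call \emph{types}. In statements about computation, function values and weights are rational.

\paragraph{Mixtures:} A \emph{type map} is a function $\tau:\Omega\to[r]\cup\{\bot\}$. We write $\tau(A)\subseteq[r]$ for the set of types that occur in $A$, ignoring $\bot$. A \emph{mixture over $\Phi$} is a polymatroid of the form
\begin{equation}\label{eq:mix}
f(A)=\sum_u w_u\,\phi_u(\tau_u(A)),\qquad w_u\ge0,\quad \phi_u\in\Phi .
\end{equation}
We call the summands \emph{blocks}. Mixtures are what one obtains from $\Phi$ by duplicating or deleting elements, adding null elements, and taking weighted sums. For example, set cover and facility location functions are mixtures over a single polymatroid with one type. A mixture is \emph{given explicitly} by its weights, its type maps, and the value tables of the $\phi_u$.

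\paragraph{Profiles:} A \emph{profile} of $\Phi$ is a function $\psi(T)=I_\phi(T;B|C)$ with $\phi\in\Phi$ and $B,C\subseteq[r]$. It is \emph{unconditional} if $C=\emptyset$. Profiles are monotone, vanish at $\emptyset$, and satisfy the chain rule
\begin{equation}\label{eq:chain}
\psi(T|R)=I_\phi(T;B|C\cup R).
\end{equation}
For the mixture \eqref{eq:mix} we have
\begin{equation}\label{eq:decomp}
I_f(A;Q|P)=\sum_u w_u\,\psi_u(\tau_u(A)),\qquad \psi_u=I_{\phi_u}\big(\cdot\,;\tau_u(Q)\,\big|\,\tau_u(P)\big).
\end{equation}

\paragraph{Poisson Ratio:} For a vector $x\ge0$, let $R_x$ contain each index $i$ independently with probability $1-e^{-x_i}$. For a set function $\psi$, put $\widetilde\psi(x)=\E\,\psi(R_x)$. Differentiation gives
\begin{equation}\label{eq:deriv}
\partial_i\widetilde\psi(x)=\E\,\psi(i|R_x).
\end{equation}
Let $\psi$ be non-zero and monotone with $\psi(\emptyset)=0$. For $\beta\ge1$, its \emph{Poisson ratio} is
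\begin{equation}\label{eq:alpha}
\alpha_\beta(\psi)=\inf_X\frac{\widetilde\psi(\beta x)}{\E\,\psi(X)},\qquad x_i=\Pr[i\in X],
\end{equation}
where $X$ ranges over random subsets of $[r]$ with $\E\,\psi(X)>0$. Let $\ac_\beta(\Phi)$ be the infimum of $\alpha_\beta(\psi)$ over the non-zero profiles of $\Phi$. Let $\alpha_\beta(\Phi)$ be the infimum over the non-zero unconditional profiles. We omit the subscript when $\beta=1$.

\paragraph{Submodularity Ratio and Composition:} Define
\[
\gamma(\psi)=\min_{T:\,\psi(T)>0}\frac{\sum_{i\in T}\psi(i)}{\psi(T)},
\]
and let $\gamma(\Phi)\in[0,1]$ be its infimum over the non-zero profiles. By \eqref{eq:chain} and \eqref{eq:decomp}, $\gamma(\Phi)$ is the largest $\gamma$ such that every objective $F$ of \eqref{eq:problem}, with $f$ a mixture over $\Phi$, satisfies
\begin{equation}\label{eq:weak}
\sum_{i\in T}F(i|R)\ge\gamma\,F(T|R)\quad\text{for all }T,R.
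\end{equation}
Das and Kempe \cite{DK} proved that greedy has ratio $1-e^{-\gamma}$ for any normalized monotone $F$ satisfying \eqref{eq:weak}.

Following the terminology for independence models \cite{SL}, we call $\phi$ \emph{compositional} if, for all sets $T,T',B,C$,
\begin{equation}\label{eq:comp}
I_\phi(T;B|C)=I_\phi(T';B|C)=0\quad\Longrightarrow\quad I_\phi(T\cup T';B|C)=0 .
\end{equation}

\section{Properties of the Poisson Ratio}\label{sec:prop}

The proofs for this section are in Appendix~\ref{app:prop}.

\paragraph{Basic Bounds:} We begin with a single function. The submodular case below is the classical correlation gap bound \cite{CCPV,ADSY}.

\begin{lemma}\label{lem:basic}
Let $\psi:2^{[r]}\to\mathbb R$ be non-zero and monotone with $\psi(\emptyset)=0$.
\begin{enumerate}
\item[(a)] If $\psi$ satisfies \eqref{eq:weak} with $\gamma\ge0$, then $\alpha_\beta(\psi)\ge1-e^{-\beta\gamma}$.
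\item[(b)] $\alpha_\beta(\psi)\le1-e^{-\beta}$, with equality if $\psi$ is submodular.
\item[(c)] $(1-e^{-\beta})\gamma(\psi)/r\le\alpha_\beta(\psi)\le\beta\gamma(\psi)$.
\end{enumerate}
\end{lemma}

\paragraph{Conditional Mutual Information:} With conditioning, a single negative third-order derivative lowers the ratio.

\begin{theorem}\label{thm:cond}
Let $\gamma=\gamma(\Phi)$. Then $1-e^{-\beta\gamma}\le\ac_\beta(\Phi)\le\beta\gamma$. Moreover, $\ac(\Phi)=1-1/e$ if and only if every member of $\Phi$ is second-order supermodular. If $\Phi$ is finite, exactly one of the following holds.
\begin{enumerate}
\item[(i)] Every member is second-order supermodular. Then $\gamma=1$ and $\ac(\Phi)=1-1/e$.
\item[(ii)] Every member is compositional, and some member is not second-order supermodular. Then $0<\gamma<1$ and
\[
1-e^{-\gamma}<\ac(\Phi)<1-1/e .
\]
\item[(iii)] Some member is not compositional. Then $\gamma=0$ and $\ac_\beta(\Phi)=0$ for every $\beta$.
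\end{enumerate}
\end{theorem}

\paragraph{Mutual Information:} Clearly $\alpha(\Phi)\ge\ac(\Phi)$. The next result shows that the difference can be as large as possible.

\begin{theorem}\label{thm:uncond}
\begin{enumerate}
\item[(a)] For finite $\Phi$, we have $\alpha_\beta(\Phi)>0$ if and only if every member satisfies \eqref{eq:comp} for $C=\emptyset$.
\item[(b)] Let $\phi$ be any non-zero polymatroid on $[r]$, and let $\phi'(T)=\phi(T)+\kappa\min(|T|,1)$ with $\kappa\ge e\,\phi([r])$. Then $\alpha(\{\phi'\})=1-1/e$.
\end{enumerate}
\end{theorem}

For instance, part (b) applies to $\min(|T|,3)+9\min(|T|,1)$ on four types. This function violates \eqref{eq:comp} at $T=\{1\}$, $T'=\{2\}$, $B=\{3\}$, $C=\{4\}$. It therefore has $\alpha=1-1/e$ and $\ac=\gamma=0$.

\section{Examples of Poisson Ratios}\label{sec:ex}

The truncation $\min(|T|,c)$ is the example used in \cite{IKBA} to show that mutual information need not be submodular. We place it in three wider families. Table~\ref{tab} lists some values, and the proofs are in Appendix~\ref{app:ex}.

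\paragraph{Matroid Rank Functions:} Here only the two extreme values occur.

\begin{lemma}\label{lem:matroid}
Let $\Phi$ consist of matroid rank functions. If some member has a circuit with at least three elements, then $\alpha_\beta(\Phi)=\ac_\beta(\Phi)=0$ for every $\beta$. Otherwise both ratios equal $1-e^{-\beta}$.
\end{lemma}

\paragraph{Concave Functions of the Number of Types:} Let $\varphi$ be non-decreasing and concave on the non-negative integers, with $\varphi(0)=0<\varphi(1)$. Put $a_c=2\varphi(c)-\varphi(c-1)-\varphi(c+1)$.

\begin{lemma}\label{lem:concave}
Let $\Phi$ consist of the functions $\varphi(|T|)$ on $[r]$, for all $r$. Then $\gamma(\Phi)$ is the largest $\gamma\le1$ such that
\[
a_c\ \ge\ \gamma\cdot\frac{a_c+\dots+a_{c+s-1}}{s}\qquad\text{for all }c,s\ge1 .
\]
\end{lemma}

So $\ac(\Phi)=1-1/e$ exactly when $(a_c)$ is non-increasing. A positive ratio only requires each term to dominate its forward averages up to a fixed constant.

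\paragraph{Smoothed Truncation:} The next family moves from a truncation at $\gamma=0$ to a second-order supermodular function at $\gamma=1$.

\begin{lemma}\label{lem:smooth}
For $\gamma\in[0,1]$, let $\phi_\gamma(T)=\frac\gamma2\min(|T|,1)+(1-\frac\gamma2)\min(|T|,2)$ on three types, and let $\Phi=\{\phi_\gamma\}$. Then $\gamma(\Phi)=\gamma$ and
\[
\alpha(\Phi)=\ac(\Phi)=\min\big\{\gamma,\ \gamma(1-1/e)+(1-\gamma)(1-1/e)^2\big\}.
\]
\end{lemma}

The minimum is $\gamma$ for all $\gamma\le0.52$, so the upper bound of Theorem~\ref{thm:cond} is attained.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Function & $1-e^{-\gamma}$ & $\alpha$ & $\ac$\\ \hline
Second-order supermodular & $1-1/e$ & $1-1/e$ & $1-1/e$\\
$\phi_{1/2}$ & $0.393\ldots$ & $1/2$ & $1/2$\\
$\min(|T|,3)+9\min(|T|,1)$ on $[4]$ & $0$ & $1-1/e$ & $0$\\
$\min(|T|,2)$ on $[3]$ & $0$ & $0$ & $0$\\ \hline
\end{tabular}
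\caption{The guarantee of \cite{DK} and the Poisson ratios, which are the optimal guarantees by Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\section{Optimization Problems}\label{sec:opt}

The proofs for this section are in Appendix~\ref{app:opt}.

\paragraph{The Exact Threshold:} We allow the algorithm $\beta k$ elements and compare it with the best set of $k$ elements. The original problems are the case $\beta=1$.

\begin{theorem}[Main theorem]\label{thm:main}
Fix a family $\Phi$ and rational numbers $\beta\ge1$ and $\epsilon>0$. Let $\alpha=\alpha_\beta(\Phi)$ for SMIMax and $\alpha=\ac_\beta(\Phi)$ for CSMIMax. Suppose that $f$ is an explicitly given mixture over $\Phi$ and that $g$ is given by a value oracle.
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm returns a set $A$ with $|A|\le\beta k$ such that, for every $O$ with $|O|\le k$,
\[
\E\big[I_f(A;Q|P)+g(A)\big]\ \ge\ \alpha\,I_f(O;Q|P)+(1-e^{-\beta})\,g(O)-\epsilon\,\OPT .
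\]
In particular, its expected value is at least $(\alpha-\epsilon)\OPT$. If $g=0$, it can be made deterministic.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a set of at most $\beta k$ elements with value at least $(\alpha+\epsilon)\OPT$, even when $g=0$. The same holds for the expected value of a randomized algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

Part (a) contains the guarantee of \cite{IKBA}, up to $\epsilon$. Indeed, suppose that a second-order supermodular polymatroid $f_0$, given by a value oracle, is added to $f$. Then $I_{f_0}(\cdot\,;Q|P)$ is a polymatroid and can be absorbed in $g$. By Theorem~\ref{thm:cond}(ii), part (a) also strictly improves the bound $1-e^{-\gamma}$ for \emph{every} finite family with $0<\gamma<1$.

\paragraph{A Converse in the Value Oracle Model:} The hardness result applies equally to algorithms that see $f$ only through a value oracle, which is the setting of \cite{IKBA}.

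\begin{corollary}\label{cor:oracle}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathcal F$ be a class of polymatroids, not all zero, that contains every mixture of its members. Consider randomized polynomial-time value oracle algorithms for CSMIMax with $f\in\mathcal F$.
\begin{enumerate}
\item[(a)] The ratio $1-1/e-\epsilon$ is achievable for every $\epsilon>0$ if and only if every member of $\mathcal F$ is second-order supermodular.
\item[(b)] With $\gamma=\gamma(\mathcal F)$, the supremum of the achievable ratios lies in $[1-e^{-\gamma},\gamma]$. In particular, a constant ratio is achievable if and only if $\gamma>0$.
\end{enumerate}
\end{corollary}

\paragraph{The Greedy Algorithm:} Since $1-e^{-\gamma}\ge(1-1/e)\gamma$, the guarantee of greedy for CSMIMax is within a factor $1-1/e$ of the best possible on every such class. For SMIMax, greedy can be arbitrarily worse than the algorithm of Theorem~\ref{thm:main}.

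\begin{lemma}\label{lem:greedy}
For every $\delta>0$ there is a polymatroid $\phi$ with $\alpha(\{\phi\})\ge1-1/e-\delta$ such that greedy obtains at most $\delta\,\OPT$ on some SMIMax instance whose function $f$ is a mixture over $\{\phi\}$.
\end{lemma}

\section{Conclusion}

The Poisson ratio is the approximation threshold of submodular (conditional) mutual information for explicit mixtures over any family of polymatroids. With conditioning, the third-order condition marks exactly where this threshold is $1-1/e$. For finite families, composition marks where it is positive. Our reduction lets many elements share a type within a block, so it does not settle the case in which each block depends on a bounded number of elements. Matroid constraints are another natural direction.

\appendix

\section{Proofs for Section~\ref{sec:prop}}\label{app:prop}

In all appendices, $\rho=1-1/e$, and $x$ denotes the vector of marginals of the random set $X$.

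\subsection{Proof of Lemma~\ref{lem:basic} (Basic Bounds)}
\begin{proof}
(a) Let $u(t)=\widetilde\psi(tx)$, and take $R_{tx}$ independent of $X$. By \eqref{eq:deriv}, \eqref{eq:weak} and monotonicity,
\begin{equation}\label{eq:ode}
u'(t)=\E\sum_{i\in X}\psi(i|R_{tx})\ \ge\ \gamma\big(\E\,\psi(X\cup R_{tx})-u(t)\big)\ \ge\ \gamma\big(\E\,\psi(X)-u(t)\big).
\end{equation}
Thus $e^{\gamma t}(\E\,\psi(X)-u(t))$ is non-increasing. Since $u(0)=0$, we get $u(\beta)\ge(1-e^{-\beta\gamma})\E\,\psi(X)$.

(b) Let $X$ be a fixed inclusion-minimal set with $\psi(X)>0$. The ratio in \eqref{eq:alpha} is then $(1-e^{-\beta})^{|X|}\le1-e^{-\beta}$. If $\psi$ is submodular, part (a) applies with $\gamma=1$.

(c) Let $X=T$ with probability $\delta$, and $X=\emptyset$ otherwise. Then $\widetilde\psi(\beta x)=\beta\delta\sum_{i\in T}\psi(i)+O(\delta^2)$. Letting $\delta\to0$ gives the upper bound. For the lower bound, put
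\begin{equation}\label{eq:mu}
\mu(T)=\max_{i\in T}\psi(i),\qquad\mu(\emptyset)=0 .
\end{equation}
This is a polymatroid with $\gamma(\psi)\psi/r\le\mu\le\psi$. By part (b),
\[
\widetilde\psi(\beta x)\ge\widetilde\mu(\beta x)\ge(1-e^{-\beta})\E\,\mu(X)\ge(1-e^{-\beta})\frac{\gamma(\psi)}r\,\E\,\psi(X).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond} (Conditional Mutual Information)}
\begin{proof}
By \eqref{eq:chain}, every profile satisfies \eqref{eq:weak} with $\gamma=\gamma(\Phi)$. The two bounds on $\ac_\beta(\Phi)$ follow from Lemma~\ref{lem:basic}(a) and (c).

If every member is second-order supermodular, then every profile is submodular \cite{IKBA}. Hence $\gamma=1$ and $\ac(\Phi)=\rho$. Conversely, suppose that $\phi^{(3)}(i,j,l;C)=-d<0$ for some $\phi\in\Phi$. Let $\psi=I_\phi(\cdot\,;l|C)$ and $a=\psi(i)+\psi(j)$. Then $\psi(\{i,j\})=a+d$, so $\gamma<1$. Taking $X=\{i,j\}$ gives
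\[
\ac(\Phi)\le\frac{\rho a+\rho^2d}{a+d}<\rho .
\]

By monotonicity and induction, \eqref{eq:comp} says that a profile vanishes on a set whenever it vanishes on each of its elements. Equivalently, $\gamma(\psi)>0$ for every non-zero profile. A finite family has finitely many profiles, so $\gamma>0$ exactly when all its members are compositional.

It remains to prove the strict lower bound in (ii). Let $0<\gamma<1$. Since there are finitely many profiles, it suffices to rule out $\alpha(\psi)=1-e^{-\gamma}$ for each of them. Suppose that equality holds. Choose a minimizing sequence $X^{(m)}$ in \eqref{eq:alpha}, with marginals $x^{(m)}$, whose distributions converge to that of some $X$.

First suppose $\E\,\psi(X)=0$. Let $U=\{i:\psi(i)>0\}$ and $s_m=\sum_{i\in U}x^{(m)}_i$. Since $\psi(i)x_i^{(m)}\le\E\,\psi(X^{(m)})$, we have $s_m\to0$. For $i\in U$, the event $R_{x^{(m)}}\cap U=\{i\}$ has probability at least $x_i^{(m)}e^{-s_m}$. Therefore
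\[
\widetilde\psi(x^{(m)})\ge e^{-s_m}\sum_ix_i^{(m)}\psi(i)\ge e^{-s_m}\gamma\,\E\,\psi(X^{(m)}).
\]
This gives $\alpha(\psi)\ge\gamma>1-e^{-\gamma}$, a contradiction.

So $\E\,\psi(X)>0$, and $X$ attains the infimum. Scale $\psi$ so that $\E\,\psi(X)=1$, and let $u$ be as in \eqref{eq:ode}. The non-increasing function $e^{\gamma t}(1-u(t))$ equals $1$ at $t=0$ and at $t=1$. It is therefore constant on $[0,1]$, and both inequalities in \eqref{eq:ode} are tight there. As $u$ is analytic,
\begin{equation}\label{eq:exact}
1-u(t)=e^{-\gamma t}\qquad\text{for all }t\ge0 .
\end{equation}
Tightness at $t=1$ gives $\psi(X\cup R_x)=\psi(X)$ almost surely. With positive probability, $R_x$ is the whole support $S^*$ of $x$. Hence $\psi(X)=\psi(S^*)=1$ almost surely.

Now let $S\subseteq S^*$ have $\psi(S)<1$. Then $X\not\subseteq S$ almost surely, so $\sum_{i\notin S}x_i\ge1$ and $\Pr[R_{tx}=S]\le e^{-t}$. Summing over $S$ gives $1-u(t)\le2^re^{-t}$. Since $\gamma<1$, this contradicts \eqref{eq:exact} for large $t$.
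\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncond} (Mutual Information)}
\begin{proof}
(a) As above, the stated condition says that $\gamma(\psi)>0$ for each of the finitely many non-zero unconditional profiles. Apply Lemma~\ref{lem:basic}(c).

(b) Let $o(T)=\min(|T|,1)$. For $B\ne\emptyset$, the unconditional profile of $\phi'$ is $\psi+\kappa o$, where $\psi=I_\phi(\cdot\,;B)$ takes values in $[0,\phi([r])]$. Put $\delta=\Pr[|X|\ge2]$. By Jensen's inequality and the identity $e^{-1}-e^{-2}=\rho/e$,
\[
\widetilde o(x)=1-e^{-\E|X|}\ge\E\big[1-e^{-|X|}\big]\ge\rho\big(\E\,o(X)+\delta/e\big).
\]
The polymatroid $\mu\le\psi$ from \eqref{eq:mu} agrees with $\psi$ on sets with at most one element. Hence
\[
\widetilde\psi(x)\ge\widetilde\mu(x)\ge\rho\,\E\,\mu(X)\ge\rho\big(\E\,\psi(X)-\delta\,\phi([r])\big).
\]
Add $\kappa$ times the first inequality to the second. Since $\kappa/e\ge\phi([r])$, we obtain $\alpha(\psi+\kappa o)\ge\rho$. The reverse inequality is Lemma~\ref{lem:basic}(b).
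\end{proof}

\section{Proofs for Section~\ref{sec:ex}}\label{app:ex}

\subsection{Proof of Lemma~\ref{lem:matroid} (Matroid Rank Functions)}
\begin{proof}
Let $Z$ be a circuit with $|Z|\ge3$, and let $z\in Z$. The profile $I_\phi(\cdot\,;z)$ is $0$ on each element of $Z\setminus z$ and is $1$ on $Z\setminus z$. Its Poisson ratio is $0$ by Lemma~\ref{lem:basic}(c).

If there is no such circuit, the rank of $T$ is the number of parallel classes of non-loops that $T$ meets. This is a set cover function, so its profiles are submodular and Lemma~\ref{lem:basic}(b) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concave} (Concave Functions)}
\begin{proof}
For $B=\{b_1,\dots,b_m\}$ we have $I_\phi(T;B|C)=\sum_jI_\phi(T;b_j|C\cup\{b_1,\dots,b_{j-1}\})$. The inequality $\sum_{i\in T}\psi(i)\ge\gamma\psi(T)$ is linear in $\psi$, so it suffices to test it for $B=\{b\}$ with $b\notin C$. Elements of $T\cap C$ affect neither side. If $b\in T$, then $\psi(T)=\psi(b)$, and the inequality holds for all $\gamma\le1$. Otherwise, let $|C|=c-1$ and $|T\setminus C|=s$. Then
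\[
\psi(T)=\big(\varphi(c)-\varphi(c-1)\big)-\big(\varphi(c+s)-\varphi(c+s-1)\big)=a_c+\dots+a_{c+s-1},
\]
while $\sum_{i\in T}\psi(i)=s\,a_c$. Every pair $c,s\ge1$ occurs for large $r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth} (Smoothed Truncation)}
\begin{proof}
If $C\ne\emptyset$, then $\phi_\gamma(T|C)$ is a non-negative multiple of $\min(|T\setminus C|,1)$, so the profile is submodular. If $C=\emptyset$ and $|B|\ge2$, the profile is $\phi_\gamma$ itself. Up to symmetry, the only other non-zero profile is $\psi=I_{\phi_\gamma}(\cdot\,;3)$. Its values are
\[
\psi(1)=\psi(2)=\gamma/2,\qquad\psi(\{1,2\})=1,\qquad\psi(T)=1\ \text{ if }3\in T .
\]
Thus $\gamma(\Phi)=\gamma$. Let $a=\min\{\gamma,\gamma\rho+(1-\gamma)\rho^2\}\le\rho$. We must show that $\alpha(\psi)=a$. The upper bound follows from Lemma~\ref{lem:basic}(c) and from the choice $X=\{1,2\}$.

For the lower bound, replace every outcome of $X$ that contains $3$ by $\{3\}$. Then move equal masses from $\{1\}$ and $\{2\}$ to $\emptyset$ and $\{1,2\}$. Neither step raises a marginal or lowers $\E\,\psi(X)$. By symmetry, we may therefore assume $X\in\{\emptyset,\{1\},\{1,2\},\{3\}\}$. Then $0\le x_2\le x_1\le1-x_3$, and we need
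\[
\Delta(x):=\widetilde\psi(x)-a\Big(\frac\gamma2(x_1-x_2)+x_2+x_3\Big)\ge0 .
\]
Since $\psi$ is monotone, $\Delta$ is concave in each coordinate. So it suffices to treat $x_2\in\{0,x_1\}$. If $x_2=0$, then $\Delta\ge0$ because $\psi$ is submodular on $\{1,3\}$.

Let $x_1=x_2=t$. By concavity in $x_3$, it suffices to treat $x_3\in\{0,1-t\}$. We have
\[
\widetilde\psi(t,t,x_3)=1-e^{-x_3}\big((2-\gamma)e^{-t}-(1-\gamma)e^{-2t}\big).
\]
For $x_3=1-t$, this gives $\Delta=1-e^{-1}(2-\gamma-(1-\gamma)e^{-t})-a$. The minimum is at $t=1$, where it equals $\gamma\rho+(1-\gamma)\rho^2-a\ge0$.

For $x_3=0$, the function $t\mapsto\Delta(t,t,0)$ vanishes at $0$, has derivative $\gamma-a\ge0$ there, and is non-negative at $1$. Its second derivative is $e^{-t}(4(1-\gamma)e^{-t}-2+\gamma)$, so it is first convex and then concave; either part may be empty. It is non-negative on the convex part by its initial slope, and on the concave part by its values at the two endpoints.
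\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:main}(a) (The Algorithm)}
\begin{proof}
We assume $\epsilon<1/2$ and prove the bound with error $6\epsilon\,\OPT$. Rescaling $\epsilon$ then gives the theorem. If $k<4/\epsilon^4$, we solve the problem by enumeration, so let $k\ge4/\epsilon^4$. Round $\alpha$ down to a multiple of $\epsilon$. This costs at most $\epsilon\,\OPT$, and afterwards $\alpha=0$ or $\alpha\ge\epsilon$. Write $h(A)=I_f(A;Q|P)$.

\emph{The relaxation.} For $y\in\mathbb R_{\ge0}^\Omega$, let $y^u_i=\sum_{a:\tau_u(a)=i}y_a$. With $\psi_u$ as in \eqref{eq:decomp}, define
\[
H(y)=\sum_uw_u\max\big\{\E\,\psi_u(X):\ \Pr[i\in X]\le y_i^u\text{ for all }i\big\}.
\]
Each maximum is a linear program with one variable per entry of the table of $\phi_u$. The function $H$ is non-decreasing and concave, with $H(0)=0$. By the union bound,
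\begin{equation}\label{eq:upper}
\E\,h(A)\le H(y)\quad\text{for every random set $A$ with }\Pr[a\in A]\le y_a\text{ for all }a.
\end{equation}
The set $\tau_u(R_{\beta y})$ is distributed as $R_{\beta y^u}$. So \eqref{eq:alpha} and the monotonicity of $\widetilde\psi_u$ give
\begin{equation}\label{eq:lower}
\E\,h(R_{\beta y})\ge\alpha H(y).
\end{equation}

Let $G(y)=\widetilde g(\beta y)$, and note that $g(a)\le\OPT$ for all $a$. By \eqref{eq:deriv}, the first partial derivatives of $G$ lie in $[0,\beta\,\OPT]$. Applying \eqref{eq:deriv} again shows that all second partial derivatives lie in $[-\beta^2\OPT,0]$. Since $g$ is monotone and submodular,
\begin{equation}\label{eq:grad}
\langle\nabla G(y),\one_O\rangle\ge\beta\big(g(O)-G(y)\big).
\end{equation}

\emph{Finding a fractional point.} Let $\mathcal P=\{y\ge0:\sum_ay_a\le k\}$, $N=\lceil\beta^2k^2/\epsilon\rceil$ and $\omega_j=(1-\beta/N)^{N-j}$. Start at $y^{(0)}=0$, and do the following for $j=1,\dots,N$.
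\begin{enumerate}
\item Use \eqref{eq:deriv} and polynomially many samples to compute an estimate $\hat\nabla_j$ of $\nabla G(y^{(j-1)})$. Its $\ell_\infty$ error $\xi_j$ should satisfy $\E\,\xi_j\le\epsilon\,\OPT/k$.
\item Find $d^{(j)}\in\mathcal P$ that maximizes $\omega_j\langle\hat\nabla_j,d\rangle+\alpha H(d)$. This is a linear program of polynomial size.
\item Set $y^{(j)}=y^{(j-1)}+d^{(j)}/N$.
\end{enumerate}
Put $\Gamma_j=\omega_j(G(y^{(j)})-g(O))$. Taylor's theorem and \eqref{eq:grad} give the first inequality below. The second follows from the choice of $d^{(j)}$ and from $H(\one_O)\ge h(O)$.
\begin{align*}
\Gamma_j-\Gamma_{j-1}
&=\omega_j\Big[G(y^{(j)})-G(y^{(j-1)})-\frac\beta N\big(g(O)-G(y^{(j-1)})\big)\Big]\\
&\ge\frac{\omega_j}N\big\langle\nabla G(y^{(j-1)}),\,d^{(j)}-\one_O\big\rangle-\frac{\beta^2k^2\,\OPT}{2N^2}\\
&\ge\frac1N\Big[\alpha h(O)-\alpha H(d^{(j)})-2k\xi_j-\epsilon\,\OPT\Big].
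\end{align*}
The point $y=y^{(N)}\in\mathcal P$ is the average of the $d^{(j)}$. Sum over $j$, and use the concavity of $H$ and $\omega_0\le e^{-\beta}$. This yields
\begin{equation}\label{eq:frac}
\E\big[\alpha H(y)+G(y)\big]\ge\alpha h(O)+(1-e^{-\beta})g(O)-3\epsilon\,\OPT .
\end{equation}

\emph{Rounding.} Fix $y$. A \emph{draw} returns the element $a$ with probability $y_a/k$, and nothing with the remaining probability. Let $A_m$ be the set of elements seen in $m$ independent draws. The algorithm outputs $A_K$, where $K=\lfloor\beta k\rfloor\ge k$.

For the analysis, let $\nu$ be an independent Poisson variable with mean $\bar\nu=(1-\epsilon)\beta k$. Then $A_\nu$ is distributed as $R_{(1-\epsilon)\beta y}$. Since $K-\bar\nu\ge\epsilon\beta k/2$, Chebyshev's inequality gives
\[
\E\big[\nu\,\one_{\nu>K}\big]=\bar\nu\Pr[\nu\ge K]\le\frac{\bar\nu^2}{(\epsilon\beta k/2)^2}\le\frac4{\epsilon^2}\le\epsilon^2k .
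\]
The sequence $\E\,h(A_m)$ is non-decreasing. For $m\ge k$, it is at most $H(my/k)\le(m/k)H(y)$, by \eqref{eq:upper} and concavity. Together with \eqref{eq:lower}, this gives
\[
(1-\epsilon)\alpha H(y)\le\alpha H((1-\epsilon)y)\le\E\,h(A_\nu)\le\E\,h(A_K)+\epsilon^2H(y).
\]
Hence $\E\,h(A_K)\ge(1-2\epsilon)\alpha H(y)$ if $\alpha\ge\epsilon$. This also holds trivially if $\alpha=0$.

The sequence $\E\,g(A_m)$ has increments $\sum_a(y_a/k)\E\,g(a|A_m)$, which are non-negative and non-increasing. Jensen's inequality and $\bar\nu\le K$ therefore give
\[
\E\,g(A_K)\ge\E\,g(A_\nu)=G((1-\epsilon)y)\ge(1-\epsilon)G(y).
\]
The last step holds because $G(0)=0$ and $G$ is concave along non-negative directions. Combining the two bounds with \eqref{eq:frac} proves the stated inequality. The ratio $\alpha-\epsilon$ follows because $\alpha\le1-e^{-\beta}$.

\emph{Derandomization.} If $g=0$, take $y$ to be a maximizer of $H$ over $\mathcal P$, and fix the draws one at a time by conditional expectations. These can be computed in polynomial time. Indeed, the types that $m$ further draws produce in block $u$ all lie in $S$ with probability $(1-\sum_{i\notin S}y^u_i/k)^m$. Inclusion--exclusion then gives their distribution in time polynomial in the input size, which includes the table of $\phi_u$.
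\end{proof}

\subsection{A Mixing Form of Label Cover}

A \emph{Label Cover instance} is an explicitly listed distribution on triples $(v,z,\pi)$. Here $v$ is uniform on a set $L$ of left vertices, $z$ is a right vertex, and the map $\pi:\Sigma\to\Sigma'$ is determined by $(v,z)$. A labeling $\ell$ assigns elements of $\Sigma$ to left vertices and elements of $\Sigma'$ to right vertices. The \emph{value} of the instance is the maximum over labelings of $\Pr[\pi(\ell(v))=\ell(z)]$.

We use two published results.
\begin{itemize}
\item \emph{The PCP theorem} \cite{ALMSS}. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas, with three distinct variables per clause, from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.
\item \emph{Parallel repetition} \cite{Raz}. For every $s<1$ and every bound on the alphabet sizes, there is $s'<1$ with the following property. If an instance has value at most $s$, then the instance formed by $M$ independent triples, with tuples of labels checked in every coordinate, has value at most $(s')^M$.
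\end{itemize}

\begin{lemma}\label{lem:lc}
For all rational $\theta,\sigma\in(0,1)$, there are fixed alphabets for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\sigma$. This remains true for instances with $|L|\ge1/\theta$ that satisfy
\begin{equation}\label{eq:mixing}
\Var\big(\E[F(v)\mid z]\big)\le\theta\,\Var\big(F(v)\big)\qquad\text{for every }F:L\to\mathbb R .
\end{equation}
\end{lemma}
\begin{proof}
Take a formula from the PCP theorem, with at least two clauses. Let $v$ be a uniform clause, whose labels are its seven satisfying assignments. With probability $\theta$, let $z$ be a uniform variable of $v$, and let $\pi$ read its value. Otherwise, let $z$ be one fixed dummy vertex, and let $\pi\equiv0$. This instance has value $1$ if the formula is satisfiable, and value at most $1-\theta\delta_0/3$ in the other case. Repeat it $M$ times in parallel, where the constant $M$ is large enough to give soundness $\sigma$ and $2^M\ge1/\theta$.

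In the repeated instance, let $J\subseteq[M]$ be the set of coordinates in which $z$ is not the dummy vertex. It is independent of $v$, and it contains each coordinate independently with probability $\theta$. Given $(J,v_J)$, the vertex $z$ is independent of $v$. So $\E[F|z]$ is a conditional expectation of $\E[F|J,v_J]$, and its variance is no larger.

Let $F=\sum_{S\subseteq[M]}F_S$ be the orthogonal (Hoeffding) decomposition of $F$ on the product space $L$. Then $\E[F|J,v_J]=\sum_{S\subseteq J}F_S$. Its variance is $\sum_{S\ne\emptyset}\theta^{|S|}\E F_S^2\le\theta\Var F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) (Hardness)}
\begin{proof}
Choose a non-zero profile $\psi=I_\phi(\cdot\,;B|C)$ on $[r]$, with $C=\emptyset$ in the case of SMIMax, and a random set $X$ such that
\begin{equation}\label{eq:witness}
\widetilde\psi(\beta x)<(\alpha+\epsilon)\,\E\,\psi(X).
\end{equation}
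By continuity, $X$ may be taken to have rational probabilities. By scaling the weights of the mixture, we may assume $0\le\psi\le1$.

Fix a small rational $\eta\in(0,1)$. Choose an integer $D\ge\beta+1$ so large that
\begin{equation}\label{eq:D}
1-\Big(1-\frac{(\beta+\eta)x_i}D\Big)^D\le1-e^{-\beta x_i}+2\eta\qquad\text{for all }i\in[r].
\end{equation}
This is possible because the left side tends to $1-e^{-(\beta+\eta)x_i}\le1-e^{-\beta x_i}+\eta$. Then set
\[
m=rD,\qquad t=\lceil m\beta/\eta\rceil,\qquad\theta=\min\{\eta/m^2,\ \eta^3/t^2\},\qquad\sigma=\eta/(mt)^2 .
\]
Take an instance from Lemma~\ref{lem:lc} with these values of $\theta$ and $\sigma$.

\emph{The construction.} Let $V=L\times\Sigma$ and $k=|L|$. We call the $m$ pairs $j=(i,d)\in[r]\times[D]$ \emph{positions}. Generate a random type map $\tau$ on $V$ as follows.
\begin{enumerate}
\item Draw $z$. For each position $j$, independently draw $(v_j,\pi_j)$ from the distribution of $(v,\pi)$ given $z$.
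\item For each $b\in\Sigma'$, independently draw a copy $X^b$ of $X$ and independent uniform indices $d^b_1,\dots,d^b_r\in[D]$. Let $\Lambda^b=\{(i,d_i^b):i\in X^b\}$. Thus $\Pr[(i,d)\in\Lambda^b]=x_i/D$.
\item If the $v_j$ are distinct, give the element $(v_j,a)$ the type $i$ whenever $j=(i,d)$ lies in $\Lambda^{\pi_j(a)}$. All other elements get $\bot$. If the $v_j$ are not distinct, every element gets $\bot$.
\end{enumerate}
Define $h(A)=\E\,\psi(\tau(A))$ for $A\subseteq V$. Since $m$ and $|\Sigma'|$ are constants, the experiment has polynomially many outcomes. They can be listed, with their probabilities, in polynomial time.

Apply \eqref{eq:mixing} to the indicator of each $v_0\in L$. For two different positions $j,j'$, this gives
\[
\Pr[v_j=v_{j'}]=\sum_{v_0\in L}\E\big[\Pr[v=v_0\mid z]^2\big]\le\frac1{|L|}+\theta\le2\theta .
\]
So the $v_j$ are distinct except with probability at most $m^2\theta\le\eta$.

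\emph{Completeness.} Let $\ell$ be a labeling of value $1$, and let $A=\{(v,\ell(v)):v\in L\}$. Then $\pi_j(\ell(v_j))=\ell(z)$ for all $j$. When the $v_j$ are distinct, $\tau(A)=X^{\ell(z)}$. Hence $|A|=k$ and
\begin{equation}\label{eq:yes}
h(A)\ge(1-\eta)\,\E\,\psi(X).
\end{equation}

\emph{Soundness.} Suppose that the value is at most $\sigma$, and let $A\subseteq V$ have $|A|\le\beta k$. Put $A_v=\{a:(v,a)\in A\}$, so that $\E|A_v|\le\beta$. Let $A'_v=A_v$ if $|A_v|\le t$, and $A'_v=\emptyset$ otherwise. Call an outcome of step 1 \emph{good} if
\begin{itemize}
\item the $v_j$ are distinct,
\item $|A_{v_j}|\le t$ for all $j$, and
\item the sets $\pi_j(A'_{v_j})$ are pairwise disjoint.
\end{itemize}
The first condition fails with probability at most $\eta$. By Markov's inequality, the second fails with probability at most $m\beta/t\le\eta$.

For the third, let $q$ be the probability that the sets of two given positions intersect. Label each left vertex $v$ by a uniform element of $A'_v$. For each right vertex $z$, independently draw $(v',\pi')$ given $z$ and a fresh uniform $a'\in A'_{v'}$, and label $z$ by $\pi'(a')$. Use an arbitrary label when the relevant set is empty. The expected value of this labeling is at least $q/t^2$, so $q\le t^2\sigma$. The third condition thus fails with probability at most $m^2t^2\sigma=\eta$.

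Next we compare $\tau(A)$ with a simpler random set $Y$. After step 1, let each position $j=(i,d)$ \emph{fire} independently with probability
\[
1-(1-x_i/D)^{|\pi_j(A'_{v_j})|}\ \le\ x_i\,|A'_{v_j}|/D .
\]
Let $Y$ be the set of types $i$ for which some position $(i,d)$ fires. Given a good outcome, position $j$ contributes its type to $\tau(A)$ exactly when $j\in\Lambda^b$ for some $b\in\pi_j(A'_{v_j})$. This event has the displayed probability. For different positions these events depend on disjoint collections of the sets $\Lambda^b$, so they are independent. Thus $\tau(A)$ and $Y$ have the same distribution given a good outcome, and
\begin{equation}\label{eq:ideal}
h(A)\le\E\,\psi(Y)+3\eta .
\end{equation}

Now condition on $z$ alone. The pairs $(v_j,\pi_j)$ are independent, so the positions still fire independently. Position $(i,d)$ fires with probability at most $x_i\lambda(z)/D$, where $\lambda(z)=\E[\,|A'_v|\mid z]$. We have $\E\,\lambda(z)\le\beta$, and $\Var\lambda(z)\le\theta t^2$ by \eqref{eq:mixing}. By Chebyshev's inequality,
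\[
\Pr[\lambda(z)>\beta+\eta]\le\theta t^2/\eta^2\le\eta .
\]
Fix $z$ with $\lambda(z)\le\beta+\eta$. The events $i\in Y$ are independent, because different types use different positions. By \eqref{eq:D}, the event $i\in Y$ has probability at most $1-e^{-\beta x_i}+2\eta$. So $Y$ can be coupled with $R_{\beta x}$ such that $Y\subseteq R_{\beta x}$ except with probability $2r\eta$. Since $\psi$ is monotone and takes values in $[0,1]$, \eqref{eq:ideal} gives
\begin{equation}\label{eq:no}
h(A)\le\widetilde\psi(\beta x)+(2r+4)\eta .
\end{equation}

\emph{Realizing $h$ as a mutual information.} Let $W=\lceil\beta k/\eta\rceil$. For each outcome $\tau$ of the experiment, of probability $p$, create $W$ blocks with function $\phi$, weight $p/W$, and type map $\tau$ on $V$. For each block, add to $Q$ one new element of type $i$ for every $i\in B$. Likewise, add to $P$ one new element of type $i$ for every $i\in C$. A new element has type $\bot$ in all other blocks.

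Let $f$ be the resulting mixture on $\Omega=V\cup Q\cup P$. Note that $P=\emptyset$ when $C=\emptyset$. By \eqref{eq:decomp}, $I_f(A;Q|P)=h(A)$ for $A\subseteq V$. Selecting a new element affects only one block, and raises the value by at most $1/W$. So the new elements contribute at most $\eta$ to any set of size at most $\beta k$.

By \eqref{eq:yes} and \eqref{eq:no}, it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item $\OPT\ge c:=(1-\eta)\E\,\psi(X)$;
\item every $A\subseteq\Omega$ with $|A|\le\beta k$ has value at most $s:=\widetilde\psi(\beta x)+(2r+5)\eta$.
\end{itemize}
By \eqref{eq:witness}, $s<(\alpha+\epsilon)c$ when $\eta$ is small enough. An algorithm with ratio $\alpha+\epsilon$ would therefore distinguish the cases. All values lie in $[0,1]$, so a randomized algorithm with this expected ratio would exceed $s$ with constant probability in the first case, and never in the second.
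\end{proof}

\subsection{Proof of Corollary~\ref{cor:oracle} (Value Oracles)}
\begin{proof}
An explicitly given mixture can be evaluated in polynomial time. So Theorem~\ref{thm:main}(b), with $\Phi=\mathcal F$ and $\beta=1$, bounds every achievable ratio by $\ac(\mathcal F)$. By Theorem~\ref{thm:cond}, this is at most $\gamma$. It is also strictly below $\rho$ unless every member is second-order supermodular. In the other direction, greedy achieves $1-e^{-\gamma}$ by \eqref{eq:weak} and \cite{DK}, and $\gamma=1$ in the second-order supermodular case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy} (Failure of Greedy)}
\begin{proof}
For integers $2\le m<r$, define on $[r]$
\[
\bar\phi(T)=\sum_{c=1}^r\min(|T|,c),\qquad\phi(T)=\bar\phi(T)-\min(|T|,m).
\]
Both are sums of truncations, and hence polymatroids. The gain of a new element under $\bar\phi$ is $r-|T|$. So $\bar\phi^{(3)}=0$, and the profiles of $\bar\phi$ are submodular.

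Fix $T$ and $B$, and let $\zeta(c)=\min(|T|,c)+\min(|B|,c)-\min(|T\cup B|,c)$. This function is non-negative and vanishes at $0$. It is concave up to $c=|T\cup B|$ and constant afterwards. Hence $\zeta(c)/c$ is non-increasing, and
\[
I_{\bar\phi}(T;B)\ge\sum_{c=1}^m\zeta(c)\ge\frac{m+1}2\,\zeta(m).
\]
Since $I_\phi(T;B)=I_{\bar\phi}(T;B)-\zeta(m)$, we obtain
\[
\Big(1-\frac2{m+1}\Big)I_{\bar\phi}(T;B)\le I_\phi(T;B)\le I_{\bar\phi}(T;B).
\]
By Lemma~\ref{lem:basic}(b), $\alpha(\{\phi\})\ge(1-\frac2{m+1})\rho$.

Now take elements $a_1,\dots,a_{r-1}$ and $Q=\{q_1,\dots,q_{r^2}\}$, with $g=0$ and $k=r-1$. There are $r^2$ blocks, each with function $\phi$ and weight $r^{-2}$. Block $u$ gives $a_i$ the type $i$, gives $q_u$ the type $r$, and gives every other element $\bot$. A set of $s$ elements $a_i$ has value $|\{1,\dots,s\}\setminus\{m\}|$, so $\OPT\ge r-2$. Selecting $q_u$ raises block $u$ to its maximum $(r-1)/r^2<1/r$ and affects no other block.

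Greedy therefore begins with $m-1$ of the elements $a_i$, each of gain $1$. From then on, every remaining $a_i$ has gain $0$, while every unused $q_u$ has gain $(r-m)/r^2>0$. So greedy spends the rest of its budget in $Q$ and ends with value at most $m$. Choose $m$ with $2/(m+1)\le\delta$, and then $r$ with $m/(r-2)\le\delta$.
\end{proof}

\end{document}
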